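# Existence of Consistent Estimators of the Conditional Tail Index with Functional Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract** Estimators of the conditional tail index and of extreme conditional quantiles are usually justified under an oscillation condition, which ties their tuning parameters to the unknown model. We determine when this condition can be dropped, for a covariate with an atomless law on a separable semi-metric space. Over all continuous conditional distributions in a max-domain of attraction, a consistent estimator of the index exists if and only if the number $m_n$ of covariate values carrying two conditionally independent responses tends to infinity. Without such duplicates, under a uniform von Mises condition and continuous dependence on the covariate, the positive part of the index can be estimated, but no two nonpositive values can be told apart. A quantile rule that must be asymptotically calibrated over the whole class can reach the level $\tau_n\to0$ in all uniformly von Mises models with Lipschitz tail ratios if $m_n\tau_n^2\to\infty$, and cannot if $m_n\tau_n^2\to0$.

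**Keywords** Conditional tail index, extreme conditional quantile, functional covariate, universal consistency, replication

**MR(2010) Subject Classification** 62G32, 62G20

## 1 Introduction

Extremal quantile regression combines two methods, each of which is consistent without any quantitative assumption. Pickands' estimator of the tail index is consistent on every max-domain of attraction, for every intermediate sequence [4, 15]. Local averaging estimates a conditional distribution consistently however it depends on the covariate. The latter is Stone's theorem [19], and suitable local rules remain universally consistent in separable metric spaces [9, 10]. It is natural to ask whether the two properties can be had together.

The existing theory does not answer this question. Heavy tails with a functional covariate are treated in [8], and tails of any type with a finite-dimensional covariate in [2, 20]; see [1] for recent work on dependent data. He, Cheng and Tong [11] obtained a Pickands-type method for functional covariates that covers short, light and heavy tails at once. These results bound the oscillation of the conditional tail over the smoothing window in terms of the tuning parameters. For short tails one may assume instead a Hölder frontier, as in [12]. To our knowledge, it has not been known whether any procedure, however it is tuned, is consistent without quantitative information of this kind.

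We show that none is, whenever the law of the covariate has no atoms. The failure already occurs in the model $Y=g(X)+\xi$, with $g$ bounded and uniformly continuous and $\xi$ an independent von Mises noise of index $\gamma<0$. If an estimator is consistent for all Lipschitz $g$ and all von Mises noises, then for a generic continuous $g$ every point of $[\gamma,0]$ is one of its subsequential limits. This is inconsistency under one fixed distribution, which does not follow from a minimax lower bound. In the same models light and heavy tails cause no difficulty, so the three types of tail are not on an equal footing.

We also identify the missing information. Suppose that $m_n$ of the curves receive two conditionally independent responses, as in a replicated experiment or a stochastic simulator run twice on one input. If $m_n\to\infty$, however slowly, a Pickands-type estimator with a data-driven level is consistent for all continuous conditional distributions in a domain of attraction. No assumption relates different curves. Finally, $m_n^{-1/2}$ is the order of the deepest quantile level that can be validated without second-order assumptions, in a sense made precise in Theorem 2.7.

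Several tools come from elsewhere. Topological obstructions to consistency go back to [5, 14]. Hiding an independent variable in the fine structure of a covariate is the idea behind the hardness of conditional independence testing [18]; we implement it with Rényi's mixing sequences [17]. Replicates are the classical way of separating lack of fit from noise, and paired responses are used to assess predictive distributions in [13]. The tolerance of Hill-type estimation to heterogeneous heavy tails is studied in [6], and the sample maximum replaces the endpoint in [7].

## 2 Main Results

### 2.1 Notation and Assumptions

Let $(\mathcal F,d)$ be a separable semi-metric space: $d$ satisfies the axioms of a metric, except that distinct points may be at distance zero. Measurability refers to the Borel $\sigma$-field of $d$. The covariate has law $\mu$. A *model* is a conditional distribution function $F(y|x)$, measurable in $x$. We write $\bar F=1-F$, $q(\tau|x)=\inf\{y:\bar F(y|x)\le\tau\}$, and $y^*(x)$ for the right endpoint. Let $z_+=\max(z,0)$, $z_-=\max(-z,0)$, and
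$$U_z(v)=\int_1^vu^{z-1}du,\qquad U'_z(v)=\int_1^vu^{z-1}\log u\,du .$$

Fix integers $0\le m_n\le n$. We observe independent covariates $X_1,\dots,X_{n+m_n}$ with law $\mu$. Each has a response $Y_i$, and for $i>n$ there is a second response $Y_i'$. Given the covariates, all responses are independent, and those of $X_i$ have law $F(\cdot|X_i)$. The usual sampling scheme is $m_n=0$. Let $X\sim\mu$ be independent of the data. An estimator $\hat\gamma_n$ is *consistent* if $\hat\gamma_n(X)-\gamma(X)\xrightarrow{p}0$.

A law on $\mathbb R$ is *von Mises with index $\gamma$* if it has a density $f$ that is positive and differentiable in a left neighbourhood of the right endpoint $y^*$, and $\sigma=\bar F/f$ satisfies
$$\sigma'(y)=\frac{\bar F(y)\bar F''(y)}{\bar F'(y)^2}-1\to\gamma\quad\text{as }y\uparrow y^*. \tag{2.1}$$
We use the following assumptions.

**(F1)** For $\mu$-almost every $x$, $F(\cdot|x)$ is continuous, and there are $\gamma(x)\in\mathbb R$ and $a(\cdot|x)>0$ such that
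$$\lim_{\tau\to0}\frac{q(t\tau|x)-q(\tau|x)}{a(\tau|x)}=U_{\gamma(x)}(1/t)\quad\text{for all }t>0 .$$

**(F2)** Each $F(\cdot|x)$ is von Mises with index $\gamma(x)$, uniformly in $x$: for every $\eta>0$ there is $\tau_0>0$ such that $\sigma'(y|x)$ exists and $|\sigma'(y|x)-\gamma(x)|\le\eta$ whenever $0<\bar F(y|x)<\tau_0$. Moreover, $\gamma(\cdot)$ and the functions $F(y|\cdot)$, $y\in\mathbb R$, are continuous.

**(F3)** (F1) holds, and there are measurable functions $b_0$, $b_1>0$ and $\beta>0$ such that, for almost every $x$,
$$q(\tau|x)=b_0(x)+b_1(x)U_{\gamma(x)}(1/\tau)+O(\tau^{\beta(x)-\gamma(x)})\quad\text{as }\tau\to0 .$$
The implied constant may depend on $x$. In this case we take $a(\tau|x)=b_1(x)\tau^{-\gamma(x)}$.

**(F4)** (F2) holds, and for some $L<\infty$ and all $y,x,x'$,
$$|\bar F(y|x)-\bar F(y|x')|\le L\min\{d(x,x'),1\}\,\bar F(y|x').$$

Condition (2.1) implies the limit in (F1), so (F2) implies (F1). The endpoint is finite when $\gamma<0$ and infinite when $\gamma>0$; see [3, Chapter 1] for these facts. Assumptions (F1) and (F3) do not relate different curves, and (F2) relates them only qualitatively. Only (F4) is an oscillation condition.

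### 2.2 Estimation

Averages over balls can fail to converge for measurable functions of a Gaussian curve [16]. We therefore localize with a Voronoi partition, as in [9]. Let $z_1,z_2,\dots$ be dense in $\mathcal F$, and let $J_n\to\infty$ with $J_n/n\to0$. Assign each $x$ to the nearest of $z_1,\dots,z_{J_n}$, breaking ties by the index. If $N$ of $X_1,\dots,X_n$ fall in the cell of $x$, let $\hat q_n(\tau|x)$ be the $(\lfloor N\tau\rfloor+1)$-th largest of their responses. Throughout, an estimator is set to zero when its formula is undefined.

The calibration error of $\hat q_n$ at level $\tau\in(0,1)$ is
$$D_n(\tau)=\int\Big(\frac{\bar F(\hat q_n(\tau|x)|x)}{\tau}-1\Big)^2\mu(dx).$$
The duplicates estimate it without bias:
$$\hat D_n(\tau)=\frac1{m_n}\sum_{i=n+1}^{n+m_n}\Big(\frac{\mathbb I\{Y_i>\hat q_n(\tau|X_i)\}}{\tau}-1\Big)\Big(\frac{\mathbb I\{Y'_i>\hat q_n(\tau|X_i)\}}{\tau}-1\Big).$$
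With $Y_i$ in place of $Y_i'$, as in a cross-validation criterion, the mean would contain an unknown variance term.

Fix $r\in(0,1)$ and $K\ge3$, put $l_k=r^{k-1}$, and choose tolerances $1\ge\epsilon_1\ge\epsilon_2\ge\cdots>0$ tending to zero. Let $\hat\jmath$ be the largest $j\ge1$ such that
$$m_nr^{2j}\epsilon_j^3\ge1\quad\text{and}\quad\max_{1\le k\le K}\hat D_n(l_kr^j)\le\epsilon_j, \tag{2.2}$$
with $\hat\jmath=1$ if there is none. The selected level is $\hat\tau_n=r^{\hat\jmath}$.

At this level we apply the formulas of [2, 11]. With $\hat s_k=\hat q_n(l_k\hat\tau_n|x)-\hat q_n(l_{k+1}\hat\tau_n|x)$ and fixed weights $\omega_k$ summing to one, let
$$\hat\gamma_n^P(x)=\frac1{\log r}\sum_{k=1}^{K-2}\omega_k\log\frac{\hat s_k}{\hat s_{k+1}},\qquad \hat a_n^P(x)=\frac{1}{U_{\hat\gamma_n^P(x)}(r)}\sum_{k=1}^{K-2}\omega_kr^{k\hat\gamma^P_n(x)}\hat s_k,$$
$$\hat q^P_n(\varphi|x)=\hat q_n(\hat\tau_n|x)+\hat a^P_n(x)\,U_{\hat\gamma^P_n(x)}(\hat\tau_n/\varphi).$$

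Our second estimator uses no duplicates. Take the $N_n$ nearest neighbours of $x$ among $X_1,\dots,X_n$, breaking ties by the index. Let $h_n$ be their largest distance to $x$, and let $Z_1\ge\dots\ge Z_{N_n}$ be their ordered responses. For an integer $k$, which may depend on the covariates, put
$$\tilde\gamma_n(x)=\log_2\frac{1+(Z_k)_+}{1+(Z_{2k})_+}+\log_2\frac{Z_1-Z_k}{Z_1-Z_{2k}}. \tag{2.3}$$

### 2.3 Asymptotic Results

**Theorem 2.1** (1) *If $m_n\to\infty$, then for every $\mu$ and every model satisfying* (F1),
$$\hat\tau_n\xrightarrow{p}0,\qquad\frac{\bar F(\hat q_n(\hat\tau_n|X)|X)}{\hat\tau_n}\xrightarrow{p}1,\qquad\hat\gamma^P_n(X)\xrightarrow{p}\gamma(X).$$

(2) *If $\mu$ is atomless and $m_n\not\to\infty$, then no estimator, even one that depends on $\mu$, is consistent under all models satisfying* (F1).

Under a second-order condition at each curve separately, the selected level also supports extrapolation.

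**Theorem 2.2** *Assume* (F3) *and $m_n\to\infty$, and put $\delta_n=\epsilon_{\hat\jmath}^{1/2}+\hat\tau_n^{\beta(X)}$. Then $\hat\gamma_n^P(X)-\gamma(X)=O_{\mathbb P}(\delta_n)$. Let $\varphi_n>0$, possibly random, satisfy $\mathbb P(\varphi_n\le\hat\tau_n/2)\to1$ and $\delta_n\log(\hat\tau_n/\varphi_n)=O_{\mathbb P}(1)$. Then*
$$\frac{\hat q^P_n(\varphi_n|X)-q(\varphi_n|X)}{a(\hat\tau_n|X)\,U'_{\gamma(X)}(\hat\tau_n/\varphi_n)}=O_{\mathbb P}(\delta_n). \tag{2.4}$$
*In particular, if $\gamma(X)\ge0$ almost surely, $\epsilon_j=j^{-5}$ and $\varphi_n=\hat\tau_n^M$ for a fixed $M>1$, then $\bar F(\hat q^P_n(\varphi_n|X)|X)/\varphi_n\xrightarrow{p}1$.*

The proofs of Theorems 2.1(1) and 2.2 use only that $\hat q_n$ is computed from the first $n$ observations and that $D_n(\tau)\xrightarrow{p}0$ for each fixed $\tau$. They therefore apply to the kernel estimator of [11] whenever it has this property.

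Theorem 2.1(2) follows from a stronger result on *location models* $Y=g(X)+\xi$, in which $\xi$ is von Mises and independent of $X$. Let $\mathbb M_p=L^p(\mu)$ for $0<p<\infty$. Let $\mathbb M_\infty$ be the space of bounded uniformly continuous functions with the supremum norm, and set $1/\infty=0$. Location models with $g\in\mathbb M_\infty$ satisfy (F2).

**Theorem 2.3** *Let $\mu$ be atomless, $m_n\not\to\infty$ and $0<p\le\infty$. Let $\xi$ be any von Mises noise with index $\gamma<1/p$.*

(1) *Let $\gamma<c<1/p$ or $\gamma<c=0$. Let $T_n$ be real measurable functions of the data and $X$. Suppose that $T_n$ tends in probability to one constant $t$ in every location model with bounded Lipschitz $g$ and noise of index $c$. Then for every $g$ in a dense $G_\delta$ subset of $\mathbb M_p$, a subsequence of $T_n$ tends in probability to $t$ under $Y=g(X)+\xi$.*

(2) *Suppose that $\hat\gamma_n$ is consistent in every location model with bounded Lipschitz $g$. Then for every $g$ in a dense $G_\delta$ subset of $\mathbb M_p$, each point of $[\gamma,1/p]$ is the limit in probability of a subsequence of $\hat\gamma_n(X)$ under $Y=g(X)+\xi$.*

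Taking $T_n=\hat\gamma_n(x)$ in part (1) gives the same obstruction at a fixed curve $x$. Taking $p$ small shows that, for light and heavy tails, the uniformity in (F2) is insufficient without continuity. The next result shows that continuity is insufficient without uniformity. For $z\ge0$, let $\bar G_z(y)=(1+zy)^{-1/z}$, $y\ge0$, with $\bar G_0(y)=e^{-y}$.

**Theorem 2.4** *Let $\mu$ be atomless, $m_n\not\to\infty$ and $0\le\gamma<c$. Suppose that $\hat\gamma_n$ is consistent under all models satisfying* (F2) *with constant index $c$. Then there is a model with the following properties. The map $x\mapsto F(\cdot|x)$ is continuous in total variation. For almost every $x$, $\bar F(\cdot|x)$ is eventually a positive multiple of $\bar G_\gamma$. A subsequence of $\hat\gamma_n(X)$ tends to $c$ in probability.*

When uniformity and continuity both hold, only short tails need further control.

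**Theorem 2.5** *Assume* (F2), *and let $x$ be in the support of $\mu$. Let $N_n/n\to0$, and let $k\to\infty$ and $k/N_n\to0$ in probability.*

(1) *For every $\eta>0$, $\mathbb P\{\gamma(x)-\eta\le\tilde\gamma_n(x)\le\gamma(x)_++\eta\}\to1$. In particular, $\tilde\gamma_n(x)\xrightarrow{p}\gamma(x)$ if $\gamma(x)\ge0$.*

(2) *Let $\gamma(x)<0$, and let $\Omega_n$ be the maximum of $|y^*(X_i)-y^*(x)|$ over the $N_n$ neighbours. If $\Omega_n=O_{\mathbb P}((k/N_n)^s)$ for some $s>|\gamma(x)|$, then $\tilde\gamma_n(x)\xrightarrow{p}\gamma(x)$.*

For example, take $N_n=\lceil\sqrt n\,\rceil$ and $k=\lceil N_n/\log(2+\min\{N_n,1/h_n\})\rceil$. The condition in (2) then holds whenever the endpoint is Hölder continuous of some order. By Theorems 2.3 and 2.5, for $\gamma<0$ and generic $g\in\mathbb M_\infty$, the constants that are subsequential limits of this estimator form exactly the interval $[\gamma,0]$. The two theorems also give the following characterization.

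**Corollary 2.6** *Let $\mu$ be atomless and $m_n\not\to\infty$, and let $\Phi:\mathbb R\to\mathbb R$ be continuous. There is an estimator of $\Phi(\gamma(X))$ that is consistent under all models satisfying* (F2) *if and only if $\Phi$ is constant on $(-\infty,0]$.*

We finally ask how deep a level the data can validate. A *quantile rule* reports a level $\check\tau_n>0$ and a function $\check q_n$ on $\mathcal F$. Under a given model, it is *calibrated* if $\bar F(\check q_n(X)|X)/\check\tau_n\xrightarrow{p}1$, and it *reaches* $\tau_n$ if $\mathbb P(\check\tau_n\le\tau_n)\to1$. One would like a rule that is always calibrated and that reaches a prescribed level when the model is regular.

**Theorem 2.7** *Let $\mu$ be atomless, and let $\tau_n\to0$ be a deterministic positive sequence.*

(1) *If $m_n\tau_n^2\to\infty$, there are sequences $(J_n)$ and $(\epsilon_j)$, depending only on $\mu$, $(m_n)$, $(\tau_n)$ and $r$, for which the rule $(\hat\tau_n,\hat q_n(\hat\tau_n|\cdot))$ is calibrated under every model satisfying* (F1) *and reaches $\tau_n$ under every model satisfying* (F4).

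(2) *Suppose that $\liminf m_n\tau_n^2=0$, and consider only models with a given constant index $\gamma\in\mathbb R$. No rule is calibrated under all those satisfying* (F2) *and reaches $\tau_n$ under all those satisfying* (F4).

The threshold does not involve the number $n$ of single responses. We do not treat the boundary case $0<\liminf m_n\tau_n^2<\infty$.

## 3 Examples

The mechanism can be seen in the design $X(t)=\sin(2\pi St)$ of [11], with $S$ uniform on $[1/4,3/4]$. Let $Y=\delta\sin(2\pi lS)+\xi$ with $\xi$ uniform, so that the conditional index is $-1$. For a fixed statistic and a fixed sample size, the first term behaves as $l\to\infty$ like an independent noise with an arcsine law. Adding such a noise changes the index to $-2/3$, however small $\delta$ is. A continuous function can contain infinitely many such terms, each acting at its own sample size. Two responses at the same curve share the oscillating term, which is why duplicates can expose it.

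With a functional covariate, the obstruction occurs even in a linear model. Let $X$ be a Brownian motion, let $m_n=0$, and consider
$$Y=\int_0^1b(t)\,dX(t)+\xi,\qquad b\in L^2[0,1].$$
Fix a von Mises noise $\xi$ with negative index. Suppose that a test reports a light tail, with probability tending to one, whenever $b$ is a step function and the noise is von Mises with index $0$. Then it does so along a subsequence under the noise $\xi$, for every $b$ in a dense $G_\delta$ subset of $L^2[0,1]$.

Indeed, the argument of Section 4.3 applies to the space of Wiener integrals, with $W$ standard normal and $w_l=\int e_l\,dX$ for an orthonormal sequence $(e_l)$. We need only check that $\xi+\delta W$ is von Mises with index $0$. Its density $f_1$ satisfies $-f_1'(y)/f_1(y)=(y-M(y))/\delta^2$, where $M(y)=\mathbb E(\xi\,|\,\xi+\delta W=y)$. As the mean of an exponential family, $M$ is nondecreasing, and it is bounded above by the endpoint of $\xi$. Hence $-f_1'/f_1\sim y/\delta^2$. L'Hôpital's rule gives $\bar F_1\sim\delta^2f_1/y$, and (2.1) holds with limit $0$.

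## 4 Proofs

We begin with five lemmas. The letter $C$ denotes a constant that may change from line to line. Put $\kappa_J=\mathbb E\min\{1,d(X,z_1),\dots,d(X,z_J)\}^2$, which tends to zero as $J\to\infty$.

**Lemma 4.1** *Under* (F1), *$\mathbb ED_n(\tau)\to0$ for every fixed $\tau\in(0,1)$. Under* (F4), *$\mathbb ED_n(\tau)\le C\{J_n/(n\tau^2)+\kappa_{J_n}\}$ for all $\tau\in(0,1)$, where $C$ depends only on $L$.*

*Proof* For a cell $A$ of positive measure, let $\bar F_A$ be the survival function of $Y$ given $X\in A$. It is continuous. Let $B_A$ be its value at the estimated quantile of that cell. Given that $A$ contains $N\ge1$ sample points, $B_A$ has a beta law with mean $(\lfloor N\tau\rfloor+1)/(N+1)$ and variance at most $1/(4N+8)$. Thus $\mathbb E\{(B_A-\tau)^2|N\}\le1/(N+1)$, which is also true for $N=0$. Since $\mathbb E(N+1)^{-1}\le1/(n\mu(A))$, the cell $A(X)$ of $X$ satisfies
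$$\mathbb E(B_{A(X)}-\tau)^2\le J_n/n. \tag{4.1}$$

Conditional expectation given the partition converges strongly to the identity in $L^2(\mu)$. For a bounded Lipschitz function the squared error is $O(\kappa_{J_n})$, and the general case follows by density and contraction. Hence $\bar F_{A(X)}(y)\xrightarrow{p}\bar F(y|X)$ for each $y$. Every subsequence has a further subsequence along which this holds almost surely for all rational $y$. By continuity of $F(\cdot|X)$, we get $\sup_y|\bar F_{A(X)}(y)-\bar F(y|X)|\xrightarrow{p}0$. Together with (4.1), this proves the first claim.

Under (F4), let $z$ be the centre of $A$, let $\theta(x)=\min\{d(x,z),1\}$, and let $\theta_A$ be the mean of $\theta$ over $A$. We compare $\bar F(y|x)$ and $\bar F_A(y)$ with $\bar F(y|z)$, which is at most $(1+L)\bar F_A(y)$. For $x\in A$ this gives
$$|\bar F(y|x)-\bar F_A(y)|\le L(1+L)(\theta(x)+\theta_A)\bar F_A(y).$$
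Therefore $|\bar F(\hat q_n(\tau|x)|x)-\tau|\le C|B_A-\tau|+C\tau(\theta(x)+\theta_A)$. The second claim follows from (4.1) and Jensen's inequality. □

**Lemma 4.2** *Assume* (F1) *and $m_n\to\infty$. Then $\hat\jmath\xrightarrow{p}\infty$ and, for $k=1,\dots,K$,*
$$R_{n,k}:=\frac{\bar F(\hat q_n(l_k\hat\tau_n|X)|X)}{l_k\hat\tau_n}-1=O_{\mathbb P}(\epsilon_{\hat\jmath}^{1/2}).$$

*Proof* Condition on the first $n$ observations, and put $\Delta(x)=\bar F(\hat q_n(\tau|x)|x)/\tau-1$. Given $X_i$, the two factors in the $i$-th term of $\hat D_n(\tau)$ are independent. Each has mean $\Delta(X_i)$ and second moment at most $(|\Delta(X_i)|+2)/\tau$. So $\hat D_n(\tau)$ has conditional mean $D_n(\tau)$ and conditional variance at most
$$\frac{2D_n(\tau)+8}{m_n\tau^2}. \tag{4.2}$$
By Lemma 4.1, every fixed $j$ satisfies (2.2) with probability tending to one. Hence $\hat\jmath\xrightarrow{p}\infty$.

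Let $0<\epsilon\le1$. If $D_n(\tau)>2\epsilon$ and $\hat D_n(\tau)\le\epsilon$, then $\hat D_n(\tau)$ deviates from its conditional mean by at least $D_n(\tau)/2$. Chebyshev's inequality and (4.2) give
$$\mathbb P\{D_n(\tau)>2\epsilon,\ \hat D_n(\tau)\le\epsilon\}\le\frac{12}{m_n\tau^2\epsilon^2}.$$
Let $j_n\to\infty$ be the largest $j$ satisfying the first inequality in (2.2). We sum this bound over $\tau=l_kr^j$ and $\epsilon=\epsilon_j$, for $j\le j_n$ and $k\le K$. The sum is at most
$$\frac{C}{m_nr^{2j_n}\epsilon_{j_n}^2}\le C\epsilon_{j_n}\to0 .$$
Thus $\max_kD_n(l_k\hat\tau_n)\le2\epsilon_{\hat\jmath}$ with probability tending to one. Since $X$ is independent of the data, Markov's inequality yields $\mathbb P(|R_{n,k}|>M\epsilon_{\hat\jmath}^{1/2})\le2M^{-2}+o(1)$. □

The negative results use the following construction. Let $W$ be a random variable with values in a closed interval $I\subset\mathbb R$. A sequence of measurable functions $w_l:\mathcal F\to I$ *imitates* $W$ if $w_l-v_l\to0$ in $\mu$-measure, where $v_1,v_2,\dots$ are independent copies of $W$ defined on $(\mathcal F,\mu)$. Such copies exist when $\mu$ is atomless. By density, the $w_l$ can then be taken bounded and Lipschitz. If $\mathbb E|W|^p<\infty$, they can also be taken bounded in $L^p(\mu)$.

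Let $f(y|x,w)$ be a jointly measurable family of densities, continuous in $w\in I$ for the $L^1(dy)$ norm. In the *latent experiment*, each $X_i$ receives an independent unobserved copy $W_i$ of $W$, and its one or two responses are drawn from $f(\cdot|X_i,W_i)$. The *averaged model* has conditional density $\mathbb Ef(y|x,W)$.

**Lemma 4.3** *Fix $n$, and let $T$ be a measurable function of the data and $X$ with values in $[0,1]$.*

(1) *If $(w_l)$ imitates $W$, the expectation of $T$ under the model $f(y|x,w_l(x))$ converges, as $l\to\infty$, to its expectation in the latent experiment.*

(2) *Suppose that $\sup_x\mathbb E\|f(\cdot|x,W)-f^\circ(\cdot|x)\|_1\le\Delta$ for some conditional density $f^\circ$. Then the expectations of $T$ in the latent experiment and under the averaged model differ by at most $4m_n\Delta$.*

*Proof* (1) Let $\mathbf X$ list the $N=n+m_n+1$ covariates, including $X$. Let $\Psi(\mathbf x,\mathbf w)$ be the conditional expectation of $T$ given the covariates and the latent values. It is bounded, measurable in $\mathbf x$ and continuous in $\mathbf w$. We must show that
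$$\mathbb E\Psi(\mathbf X,w_l(\mathbf X))\to\mathbb E\Psi(\mathbf X,\mathbf W),$$
where $w_l$ acts coordinatewise and $\mathbf W$ consists of independent copies of $W$, independent of $\mathbf X$.

By tightness, we may multiply $\Psi$ by a continuous cutoff in $\mathbf w$. It then belongs to $L^1(\mu^{\otimes N};C_0(I^N))$, where simple functions are dense. So it suffices to treat $\Psi=\mathbb I_A(\mathbf x)\phi(\mathbf w)$ with $\phi\in C_0(I^N)$. As $\phi$ is uniformly continuous, we may replace $w_l$ by $v_l$. The variables $\phi(v_l(\mathbf X))-\mathbb E\phi(\mathbf W)$, $l\ge1$, are independent, centred and uniformly bounded. By Bessel's inequality, their inner products with $\mathbb I_A(\mathbf X)$ tend to zero.

(2) Only the duplicated observations have different laws in the two experiments. In either experiment, the conditional density of a pair is within $L^1$ distance $2\Delta$ of $f^\circ\otimes f^\circ$. Summing over the $m_n$ pairs gives the bound. □

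**Lemma 4.4** *Let $\xi$ be von Mises with index $\gamma$, and let $c>\gamma$. There is a variable $W$, independent of $\xi$, such that $\xi+\delta W$ is von Mises with index $c$ for every $\delta>0$. It is bounded if $c\le0$, and it has finite moments of all orders $p<1/c$ if $c>0$.*

*Proof* Suppose first that $c\le0$. Then $\gamma<0$, and we may assume that the endpoint of $\xi$ is $0$. Since $\sigma'$ is bounded near $0$ and $\int^0dy/\sigma$ diverges, $\sigma(y)\to0$, and so $\sigma(y)\sim\gamma y$. Put $H(t)=\mathbb P(\xi>-t)$, $\alpha=-1/\gamma$ and $\mathcal D=t\,d/dt$. By (2.1),
$$\mathcal DH/H\to\alpha,\qquad\mathcal D^2H/H\to\alpha^2\qquad\text{as }t\downarrow0. \tag{4.3}$$
Conversely, (4.3) implies (2.1) with index $-1/\alpha$. We take $W=-V$ with $V\in[0,1]$, and write $H_1(t)=\mathbb P(\xi-\delta V>-t)$.

*Case $c<0$.* Let $b=-1/c-\alpha>0$ and $\mathbb P(V\le v)=v^b$. For $t<\delta$,
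$$H_1(t)=b\,(t/\delta)^b\int_0^1H(ts)(1-s)^{b-1}ds .$$
By (4.3), $\mathcal DH$ and $\mathcal D^2H$ are bounded near $0$, so we may differentiate twice under the integral. The integral then satisfies (4.3) as a function of $t$. Hence $H_1$ satisfies (4.3) with $\alpha+b=-1/c$ in place of $\alpha$.

*Case $c=0$.* Let $\mathbb P(V\le v)=e^{1-1/v}$ and $Q(u)=e^{1-\delta/u}$. For $t<\delta$ and $i=0,1,2$,
$$H_1^{(i)}(t)=\int_0^tQ^{(i)}(t-z)\,dH(z).$$
Near $0$, the function $Q^{(i)}$ is positive and increasing, and $Q^{(i)}(u)\sim(\delta/u^2)^iQ(u)$. Fix $\eta\in(0,1)$. The range $z>\eta t$ contributes at most $Q^{(i)}((1-\eta)t)H(t)$. The range $z\le\eta t/2$ contributes at least $Q^{(i)}((1-\eta/2)t)H(\eta t/2)$. The ratio of the first bound to the second tends to zero, because $H$ is regularly varying. As $\eta$ is arbitrary, $H_1^{(i)}(t)\sim(\delta/t^2)^iH_1(t)$, which gives (2.1) with limit $0$.

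*Case $c>0$.* Let $\mathbb P(W>w)=w^{-1/c}$ for $w\ge1$. Denote the densities of $\xi$, $\delta W$ and $\xi+\delta W$ by $f$, $u$ and $f_1$. It suffices to prove that $f_1^{(i)}(y)\sim u^{(i)}(y)$ as $y\to\infty$, for $i=0,1$. If $\xi$ is bounded above, this follows by dominated convergence from $f_1^{(i)}(y)=\mathbb Eu^{(i)}(y-\xi)$, valid for large $y$.

Otherwise $\gamma\ge0$. With $s=-\log\bar F(y)$ we have $dy/ds=\sigma$ and $d\log\sigma/ds=\sigma'\to\gamma$. Thus $\sigma=e^{(\gamma+o(1))s}$ and $y\le e^{(\gamma+o(1))s}$. Since $f=e^{-s}/\sigma$ and $f'=-(1+\sigma')e^{-s}/\sigma^2$,
$$y^{1+i+1/c}|f^{(i)}(y)|\le e^{(-1+\gamma/c+o(1))s}\to0 .$$
For large $y$ and $i=0,1$,
$$f_1^{(i)}(y)=\int_{-\infty}^{y/2}u^{(i)}(y-z)f(z)dz+\int_{-\infty}^{y/2}f^{(i)}(y-z)u(z)dz+i\,f(y/2)u(y/2).$$
The first term is equivalent to $u^{(i)}(y)$ by dominated convergence. The other two are $o(y^{-1-i-1/c})$. □

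**Lemma 4.5** *Assume* (F2), *fix $x$, and put $\gamma=\gamma(x)$. For every $\eta>0$ there are $y_0<y^*(x)$ and a neighbourhood $\mathcal V$ of $x$ such that, for all $u\in\mathcal V$, we have $y^*(u)>y_0$ and*
$$|\sigma'(y|u)-\gamma|\le\eta,\qquad\Big|\frac{\sigma(y|u)}{1+y_+}-\gamma_+\Big|\le\eta\qquad\text{for }y_0\le y<y^*(u).$$

*Proof* Let $0<\eta'<\min\{\eta,1\}$. Take $y_1<y_2<y^*(x)$ with $\bar F(y_1|x)$ sufficiently small and $\bar F(y_1|x)>e\bar F(y_2|x)$. By (F2), for all $u$ near $x$ we have $\bar F(y_1|u)>e\bar F(y_2|u)>0$, and $|\sigma'(\cdot|u)-\gamma|\le\eta'$ on $[y_1,y^*(u))$. Since $\int_{y_1}^{y_2}dy/\sigma(y|u)>1$, there is a point of $[y_1,y_2]$ at which $\sigma(\cdot|u)\le y_2-y_1$. Consequently, on $[y_1,y^*(u))$,
$$|\sigma(y|u)-\gamma(y-y_1)|\le(2+|\gamma|)(y_2-y_1)+\eta'(y-y_1).$$

If $y^*(x)=\infty$, then $\gamma\ge0$. We take $y_0$ large and shrink the neighbourhood so that $\bar F(y_0|u)>0$.

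If $y^*(x)<\infty$, then $\gamma\le0$, and $0<\sigma(y|u)\le(2+|\gamma|)(y^*(x)-y_1)+\eta'(y-y_1)$. We take $\eta'$ small, and then $y_0=y_1$ close to $y^*(x)$. □

### 4.1 Proof of Theorem 2.1

The first two limits in (1) are contained in Lemma 4.2. For the third, realize $X$ and all the samples on one probability space. Every subsequence has a further subsequence along which $\hat\tau_n\to0$ and $R_{n,k}\to0$ almost surely. We use the elementary implication
$$\bar F(y|x)=s\in(0,1)\quad\Longrightarrow\quad q(s|x)\le y\le q(s'|x)\ \text{ for all }s'\in(0,s). \tag{4.4}$$
The limit in (F1) is locally uniform in $t$, by monotonicity. Hence, almost surely along the subsequence,
$$\frac{\hat q_n(l_k\hat\tau_n|X)-q(\hat\tau_n|X)}{a(\hat\tau_n|X)}\to U_{\gamma(X)}(1/l_k).$$
It follows that $\hat s_k/a(\hat\tau_n|X)\to r^{-k\gamma(X)}U_{\gamma(X)}(r)\ne0$. So $\hat s_k/\hat s_{k+1}\to r^{\gamma(X)}$, and $\hat\gamma^P_n(X)\to\gamma(X)$.

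Part (2) follows from Theorem 2.3(2), proved below, because location models satisfy (F1).

### 4.2 Proof of Theorem 2.2

We suppress $X$ and write $\tau=\hat\tau_n$ and $a=a(\tau)$. Constants may depend on $X$; being almost surely finite, they do not affect $O_{\mathbb P}$ bounds. The function $q_0(\tau)=b_0+b_1U_\gamma(1/\tau)$ satisfies $q_0(t\tau)=q_0(\tau)+aU_\gamma(1/t)$. By (4.4), (F3) and Lemma 4.2,
$$\frac{\hat q_n(l_k\tau)-q_0(\tau)}{a}=U_\gamma(1/l_k)+O_{\mathbb P}(\delta_n).$$
The pair $(\hat\gamma_n^P,\hat a_n^P/a)$ is a smooth function of these $K$ quantities near $(U_\gamma(1/l_k))_k$, where it equals $(\gamma,1)$. Thus $\hat\gamma^P_n-\gamma$ and $\hat a^P_n/a-1$ are $O_{\mathbb P}(\delta_n)$.

With $v=\tau/\varphi_n$, the error $\hat q^P_n(\varphi_n)-q(\varphi_n)$ equals
$$\{\hat q_n(\tau)-q_0(\tau)\}+(\hat a^P_n-a)U_\gamma(v)+\hat a^P_n\{U_{\hat\gamma^P_n}(v)-U_\gamma(v)\}+O(a\tau^\beta v^{\gamma-\beta}).$$
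We have $|U_z(v)-U_\gamma(v)|\le|z-\gamma|\,v^{|z-\gamma|}U'_\gamma(v)$. Also, each of $1$, $U_\gamma(v)$ and $v^\gamma$ is at most $CU'_\gamma(v)$ for $v\ge2$. These bounds give (2.4).

For the last claim, $U'_\gamma(v)\le v^\gamma\log^2v$ when $\gamma\ge0$, and $av^\gamma=a(\varphi_n)$. Since $\log v=O(\hat\jmath)$, we have $\delta_n\log^2v\xrightarrow{p}0$. The error is therefore $o_{\mathbb P}(a(\varphi_n))$. By (F1), for each $\eta\in(0,1)$ the estimate lies between $q((1+\eta)\varphi_n)$ and $q((1-\eta)\varphi_n)$ with probability tending to one. This proves the claim.

### 4.3 Proof of Theorem 2.3

There are $M\ge1$ and an infinite set $\mathcal N$ such that $m_n\le M$ for $n\in\mathcal N$. Let $f$ be the density of $\xi$. Let $e_n(g)$ be the expectation of $\min\{|T_n-t|,1\}$ under $Y=g(X)+\xi$. Translation is continuous in $L^1(dy)$, and convergence in $\mathbb M_p$ implies convergence in measure. So $e_n$ is continuous on $\mathbb M_p$, and the sets
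$$\mathcal O_N=\{g\in\mathbb M_p:e_n(g)<1/N\text{ for some }n\ge N\}$$
are open. We show that they are dense.

Bounded Lipschitz functions are dense in $\mathbb M_p$. Fix such a function $g$ and a neighbourhood of it. Take $W$ from Lemma 4.4, and a sequence $(w_l)$ that imitates $W$ and is bounded in $\mathbb M_p$. Choose $\delta>0$ so small that all the functions $g+\delta w_l$ lie in the neighbourhood and
$$\mathbb E\|f(\cdot-\delta W)-f\|_1\le\frac1{8MN}.$$

Consider the family $f(y-g(x)-\delta w)$. Its averaged model is a location model with regression function $g$ and noise $\xi+\delta W$, which has index $c$. By hypothesis, there is $n\in\mathcal N$, $n\ge N$, for which the expectation of $\min\{|T_n-t|,1\}$ under this model is less than $1/(2N)$. By Lemma 4.3(2), the expectation in the latent experiment is less than $1/N$. By Lemma 4.3(1), $e_n(g+\delta w_l)<1/N$ for large $l$. Hence $\mathcal O_N$ is dense.

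By Baire's theorem, $\bigcap_N\mathcal O_N$ is a dense $G_\delta$ set. On it $\liminf_ne_n(g)=0$, which proves (1).

For (2), apply (1) with $T_n=\hat\gamma_n(X)$ and $t=c$ for every rational $c\in(\gamma,1/p)$, and intersect the resulting sets. The set of constants that are subsequential limits in probability is closed, so it contains $[\gamma,1/p]$.

### 4.4 Proof of Theorem 2.4

Let $M$ and $\mathcal N$ be as in Section 4.3, and let $f_0$ and $u$ be the densities of $G_\gamma$ and $G_c$. We construct integers $1=n_0<n_1<\cdots$ and models
$$f_j(y|x)=f_{j-1}(y|x)+w^{(j)}(x)\{u_j(y)-f_0(y)\}.$$
Here $u_j$ is $u$ conditioned on a bounded interval. The function $w^{(j)}$ is Lipschitz, with
$$0\le w^{(j)}\le\eta_j:=2^{-j-1}/n_{j-1},\qquad\mu(w^{(j)}>0)\le2^{-j}.$$

Given $f_{j-1}$, let $W=\eta_j$ with probability $2^{-j-1}$, and $W=0$ otherwise. Consider the family $f_{j-1}+w(u-f_0)$, $0\le w\le\eta_j$. Beyond a fixed threshold, its averaged model has survival function $A(x)\bar G_\gamma+(\mathbb EW)\bar G_c$, with $0\le A(x)\le1$. The function $\bar G_\gamma$ and its first two derivatives are negligible relative to those of $\bar G_c$. So the averaged model satisfies (F2) with index $c$. Choose $n_j\in\mathcal N$, $n_j>n_{j-1}$, such that the event
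$$E_j=\{|\hat\gamma_{n_j}(X)-c|<1/j\}$$
has probability greater than $1-1/j$ under it.

Let Lipschitz functions $w_l$ with values in $[0,\eta_j]$ imitate $W$. The functions $(2w_l-\eta_j)_+$ also imitate $W$, and they are positive on sets whose measure tends to $2^{-j-1}$. By Lemma 4.3, we may take one of them as $w^{(j)}$, and then take $u_j$ close enough to $u$ in $L^1$, so that $E_j$ has probability greater than $1-1/j-8M\eta_j$ under $f_j$.

The densities $f_j(\cdot|x)$ converge in $L^1$, uniformly in $x$. The limit is therefore continuous in total variation. There are at most $3n_j$ responses at stage $j$, so passing to the limit changes the probability of $E_j$ by at most $6n_j\sum_{i>j}\eta_i\le3\cdot2^{-j}$. Thus $\hat\gamma_{n_j}(X)\xrightarrow{p}c$. By the Borel–Cantelli lemma, for almost every $x$ only finitely many $w^{(j)}(x)$ are nonzero. For such $x$, the tail is eventually $(1-\sum_jw^{(j)}(x))\bar G_\gamma$, and the factor is at least $1/2$.

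### 4.5 Proofs of Theorem 2.5 and Corollary 2.6

Write $\gamma=\gamma(x)$. As $x$ is in the support of $\mu$ and $N_n/n\to0$, we have $h_n\xrightarrow{p}0$. Let $\Lambda(y)=\sum\bar F(y|X_i)$, summed over the neighbours. Given the covariates, $\Lambda$ is continuous, and the number of these responses above $y$ has mean $\Lambda(y)$ and variance at most $\Lambda(y)$. Applying Chebyshev's inequality at points where $\Lambda$ is a fixed multiple of $k$, we obtain
$$\Lambda(Z_1)/k\xrightarrow{p}0,\qquad\Lambda(Z_k)/k\xrightarrow{p}1,\qquad\Lambda(Z_{2k})/k\xrightarrow{p}2. \tag{4.5}$$
Fix $\eta>0$, and take $y_0$ and $\mathcal V$ from Lemma 4.5. We have $\Lambda(y_0)/N_n\xrightarrow{p}\bar F(y_0|x)>0$. So, with probability tending to one, all the neighbours lie in $\mathcal V$ and $Z_{2k}>y_0$. We work on this event.

(i) Let $R=(1+(Z_k)_+)/(1+(Z_{2k})_+)\ge1$. Integrating the hazard rate $1/\sigma$ gives, for $u\in\mathcal V$,
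$$\bar F(Z_k|u)\le R^{-1/(\gamma_++\eta)}\,\bar F(Z_{2k}|u).$$
If $\gamma>\eta$, we may take $y_0\ge0$. Then $y^*(u)=\infty$, and the reverse inequality holds with $\gamma-\eta$ in place of $\gamma_++\eta$. We sum over the neighbours and use (4.5). As $\eta$ is arbitrary, $\log_2R\xrightarrow{p}\gamma_+$.

(ii) Let $\lambda=(Z_1-Z_k)/(Z_1-Z_{2k})\le1$, so that $Z_k=\lambda Z_{2k}+(1-\lambda)Z_1$. For $b>0$,
$$(\bar F^b)''=b(b+\sigma')\bar F^b/\sigma^2. \tag{4.6}$$
Take $b=\gamma_-+\eta$. Then $\bar F(\cdot|u)^b$ is convex on $[y_0,y^*(u))$. It is continuous and nonincreasing and vanishes beyond the endpoint, so it is convex on $[y_0,\infty)$. Hence
$$\bar F(Z_k|u)\le\{\lambda\bar F(Z_{2k}|u)^b+\bar F(Z_1|u)^b\}^{1/b}\le(1+\eta)\lambda^{1/b}\bar F(Z_{2k}|u)+C\bar F(Z_1|u),$$
where $C$ depends only on $b$ and $\eta$. Summing and using (4.5), we get $2(1+\eta)\lambda^{1/b}\ge1-o_{\mathbb P}(1)$. As $\eta$ is arbitrary,
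$$-\gamma_--o_{\mathbb P}(1)\le\log_2\lambda\le0 .$$
Together with (i), this proves part (1).

(iii) Let $\gamma<0$. Choose $\eta<|\gamma|$ such that $b=|\gamma|+\eta<s$, and put $y^\pm=y^*(x)\pm\Omega_n$. By convexity, $\bar F(Z_k|u)^b\le C(y^+-Z_k)$ for all neighbours $u$, with probability tending to one. By (4.5), $(k/N_n)^b=O_{\mathbb P}(y^+-Z_k)$. Therefore $\Omega_n=o_{\mathbb P}(y^+-Z_k)$.

By (4.6), $\bar F(\cdot|u)^{b'}$ is concave on $[y_0,y^*(u)]$ for $b'=|\gamma|-\eta$. With probability tending to one, every neighbour $u$ thus satisfies
$$\bar F(Z_k|u)\ge\Big(\frac{y^--Z_k}{y^+-Z_{2k}}\Big)^{1/b'}\bar F(Z_{2k}|u).$$
Summing once more, and using $Z_1\le y^+$, we find
$$\lambda\le\frac{y^+-Z_k}{y^+-Z_{2k}}=(1+o_{\mathbb P}(1))\frac{y^--Z_k}{y^+-Z_{2k}}\le2^{-b'}+o_{\mathbb P}(1).$$
Together with (i) and (ii), this proves part (2).

For Corollary 2.6, suppose first that $\Phi$ is constant on $(-\infty,0]$. Almost every $x$ lies in the support of $\mu$, so $\Phi(\tilde\gamma_n(X))$ is consistent by part (1) and dominated convergence. Conversely, suppose that $\Phi(\gamma)\ne\Phi(c)$ for some $\gamma<c\le0$. Theorem 2.3(1), with $p=\infty$ and $t=\Phi(c)$, then excludes a consistent estimator.

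### 4.6 Proof of Theorem 2.7

(1) Since $m_n\le n$, we have $n\tau_n^2\to\infty$. Let $J_n=\lceil\sqrt n\,\tau_n\rceil$ and
$$\zeta_n=\frac{J_n}{n\tau_n^2}+\kappa_{J_n}+\frac1{m_n\tau_n^2}\to0 .$$
Let $j(n)$ be the smallest $j\ge1$ with $r^j\le\tau_n$, and put $\epsilon_j=\min\{1,\sup_{n:\,j(n)\ge j}\zeta_n^{1/4}\}$. This sequence is positive and nonincreasing, and it tends to zero. The rule is calibrated by Theorem 2.1(1).

For large $n$ we have $m_nr^{2j(n)}\epsilon_{j(n)}^3\ge r^2\zeta_n^{-1/4}\ge1$. Under (F4), Lemma 4.1 and (4.2) give
$$\hat D_n(l_kr^{j(n)})=O_{\mathbb P}(\zeta_n^{1/2})=o_{\mathbb P}(\epsilon_{j(n)}).$$
So $j(n)$ satisfies (2.2) with probability tending to one, and the rule reaches $\tau_n$.

(2) Suppose that a rule $(\check\tau_n,\check q_n)$ has both properties. We express responses and quantiles on the scale $s\ge0$ given by $y=U_\gamma(e^s)$. Let $\psi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\psi'\le2$. We shall choose numbers $s_j\ge0$ with $s_{j+1}\ge s_j+4j$, and Lipschitz functions $w^{(j)}$ with values in $[-1/2,1/2]$. Put $\psi_j(s)=\psi((s-s_j)/(4j))$ and
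$$\bar F_j(s|x)=e^{-s}\prod_{1\le i\le j}\{1+w^{(i)}(x)\psi_i(s)\},\qquad j=0,1,\dots,\infty .$$

The hazard rate $\nu(s|x)$ of any of these models equals $1$ outside the intervals $[s_i,s_i+4i]$. On the $i$-th interval, $|\nu-1|\le1/(2i)$ and $|\partial_s\nu|\le C/i^2$. In particular, $e^{-3s/2}\le\bar F_j\le e^{-s/2}$. On the original scale,
$$\sigma'=\gamma/\nu-\partial_s\nu/\nu^2,$$
which tends to $\gamma$ uniformly in $x$. For fixed $s$, only finitely many factors differ from $1$. Thus all these models satisfy (F2) with index $\gamma$, and those with $j<\infty$ satisfy (F4). We arrange that the rule is not calibrated under $F_\infty$.

Suppose that $F_{j-1}$ has been constructed. For a large $n$, to be fixed shortly, let $s_j=\log(1/\tau_n)-5j$. Under $F_{j-1}$, the event
$$E_n=\Big\{\check\tau_n\le\tau_n,\ \ 0.9\le\frac{\bar F_{j-1}(\check q_n(X)|X)}{\check\tau_n}\le1.1\Big\}$$
has probability tending to one. Since $\bar F_{j-1}(s_j+4j|x)\ge2^{1-j}e^j\tau_n>1.1\tau_n$, on this event $s_j+4j<\check q_n(X)<\infty$.

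The survival function $\bar F_{j-1}(s|x)\{1+w\psi_j(s)\}$ has density $f_{j-1}(s|x)\{1+w\chi(s)\}$, where $\chi=\psi_j-\psi_j'$. Here $|\chi|\le1$, $\chi$ vanishes below $s_j$, and $\int\chi f_{j-1}\,ds=0$. Let $W=\pm1/2$ with equal probabilities. In the latent experiment, a single response has exactly the law $F_{j-1}$. A duplicated pair has likelihood ratio $1+\chi(s)\chi(s')/4$ with respect to $F_{j-1}\otimes F_{j-1}$. The second moment of this ratio is at most
$$1+\sup_x\bar F_{j-1}(s_j|x)^2\le1+C_j\tau_n^2,$$
where $C_j$ does not depend on $n$. The $L^1$ distance between the latent experiment and the law of the data under $F_{j-1}$ is therefore at most $\{\exp(C_jm_n\tau_n^2)-1\}^{1/2}$. By assumption, this tends to zero along a subsequence.

We can thus fix $n=n_j$, with $n_j$ and $s_j$ as large as we wish, such that $E_{n_j}$ has probability greater than $1-1/j$ in the latent experiment. By Lemma 4.3(1), there are a Lipschitz function $w^{(j)}$ and a finite number $t_j$ such that
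$$E_j^*=E_{n_j}\cap\{|w^{(j)}(X)|\ge0.4\}\cap\{\check q_{n_j}(X)\le t_j\}$$
has probability greater than $1-1/j$ under $F_j$. At the next stage, we require in addition that $n_{j+1}>n_j$, $s_{j+1}\ge t_j$ and $3n_je^{-s_{j+1}/2}\le1/j$.

The models $F_j$ and $F_\infty$ agree on $[0,s_{j+1}]$. Their samples for $n=n_j$ can therefore be coupled to agree with probability at least $1-1/j$. Hence $E_j^*$ has probability at least $1-2/j$ under $F_\infty$. On this event,
$$\frac{\bar F_\infty(\check q_{n_j}(X)|X)}{\check\tau_{n_j}}=\{1+w^{(j)}(X)\}\,\frac{\bar F_{j-1}(\check q_{n_j}(X)|X)}{\check\tau_{n_j}}\notin(0.66,\,1.26).$$
So the rule is not calibrated under $F_\infty$, a contradiction.
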